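# Optimal Backward-Error Rates for Distributed Nonsmooth Optimization: Isoperimetry and the log(k)/k Law on Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence rates for distributed nonsmooth optimization usually bound a sum over the network, which allows many agents to be far from optimal. This article studies the backward error, the least $\epsilon$ such that no group of agents can lower the total cost by more than $\epsilon$ per member. We treat Lipschitz convex costs with pairwise couplings and compact local constraints on networks of bounded degree. First, a smoothing accelerated projection algorithm reaches backward error $O(\log(kv)/k)$ in $k$ rounds, where $v$ bounds the number of agents within $k+1$ hops of any agent. Second, on every such network an isoperimetric quantity, the funnel profile, is a lower bound for all protocols, including randomized ones with unlimited messages and computation. This holds already for linear costs with a 1-norm penalty. Third, on networks of bounded Assouad–Nagata dimension, which include all planar graphs, a protocol with unlimited messages and computation attains the profile, up to constant factors in accuracy and rounds. In particular, the minimax rate is $\Theta(1/k)$ on paths, $\Theta(\log(k)/k)$ on grids of any fixed dimension at least two, and $\Theta(1)$ on complete binary trees, whenever the length, side, or depth exceeds $2k$.**

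***Index Terms*—Backward error, convergence rate, isoperimetric inequality, lower bound, nonsmooth convex optimization, smoothing approximation.**

## I. Introduction

In distributed optimization, agents with private costs and constraints cooperate by exchanging messages with their neighbors. For nonsmooth costs, the classical tools are subgradient methods [1], [2], and smoothing [3] gives faster rates when the costs have usable structure. Zhao, Liao, and He [4] replace the consensus constraints by a 1-norm penalty on the edges, smooth all terms, and apply an accelerated projection step. They report the rate $O(\log(k)/k)$ for the penalized objective. For that criterion the logarithm can be removed [3], [5], and the order $1/k$ is optimal in standard black-box models [6], [7]. Objectives of the same form occur in sensor localization [4] and the network lasso [8].

These rates concern a sum over the network, and their constants grow with the number $m$ of agents. A total gap of order $m/k$ permits about $m/k$ agents to have made no progress at all. We ask instead when *every* part of the network is nearly optimal. A point has *backward error* at most $\epsilon$ if no set $S$ of agents can reduce the cost by more than $\epsilon|S|$ while the others keep their states. Equivalently, the point is an exact minimizer after each local cost is changed by at most $\epsilon$. This criterion suits the method of [4], since smoothing is itself a uniformly small change of each term.

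Local guarantees have been studied through the decay of sensitivity [9]–[11]. Those results assume smoothness together with strong convexity or second-order regularity, which are absent here. In distributed computing, locally optimal solutions of discrete potential problems can be found in a number of rounds polylogarithmic in $m$ [12], and local repair of partial solutions is studied in [13]. To our knowledge, the optimal dependence on the accuracy and on the topology has not been determined for nonsmooth convex problems. There are two difficulties.

1) A tolerance of $\epsilon$ at each agent can erase a signal that travels along a path of length about $1/\epsilon$. A lower bound above $1/k$ therefore needs a convex instance that restores signals.
2) A small repair in one region can force repairs in the next. An optimal protocol must confine this cascade as tightly as the graph allows.

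The contributions, all for networks of bounded degree, are as follows (see Table I).

1) A smoothing accelerated projection algorithm, which sends one vector to each neighbor per round, has backward error $O(\log(kv)/k)$, where $v$ bounds the size of the balls of radius $k+1$ (Theorem 1).
2) We introduce the funnel profile $\eta(k)$ of a graph and prove that every $k$-round protocol has worst-case backward error $\Omega(\eta(k))$ (Theorem 2).
3) On networks of bounded Assouad–Nagata dimension, a protocol with unlimited messages and computation has error $O(\eta(k))$ after $O(k)$ rounds (Theorem 3). On these networks, the profile thus determines the round complexity.
4) On grids of dimension at least two and side greater than $2k$, the optimal rate is $\Theta(\log(k)/k)$, and the smoothing algorithm attains it. The logarithm that is removable for the total cost is unavoidable for the backward error.

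**TABLE I.** Rates after $k$ rounds (length, side, or depth greater than $2k$)

| Network | Criterion | Rate | Source |
|---|---|---|---|
| Bounded degree | Total gap divided by $m$ | $O(1/k)$ | [3] |
| Path or ring | Backward error | $\Theta(1/k)$ | Example 1 |
| Strip of width $w$ | Backward error | $\Theta(\log(1+\min\{w,k\})/k)$ | Example 1 |
| Grid of fixed dimension $\ge2$ | Backward error | $\Theta(\log(k)/k)$ | Example 2 |
| Complete binary tree | Backward error | $\Theta(1)$ | Example 3 |

Section II collects preliminaries, and Section III formulates the problem. Section IV contains the main theorems, Section V evaluates them on specific networks, and Section VI concludes. Two combinatorial propositions are proved in the appendices.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean norm and the 1-norm, and $P_\Omega$ is the Euclidean projection onto $\Omega$. For two tuples of agent states, $\|x-y\|_0$ is the number of agents $i$ with $x_i\ne y_i$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

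## II. Preliminary Results

### A. Smoothing Approximation

*Definition 1:* Let $g:\mathbb R^n\to\mathbb R$ be convex and $\Lambda$-Lipschitz. A *$\mu$-smoothing* of $g$ is a differentiable convex function $\hat g$ such that $|\hat g-g|\le\mu$ and $\nabla\hat g$ is $(\Lambda^2/\mu)$-Lipschitz.

The Moreau envelope with parameter $\mu/\Lambda^2$ is always a $\mu$-smoothing. For $g=\Upsilon\|\cdot\|_1$ and $\Lambda=\Upsilon\sqrt n$, so is the Huber function used in [4], with width $\mu/(\Upsilon n)$. Every $\mu$-smoothing is $\Lambda$-Lipschitz, because for all $s>0$,
$$\langle\nabla\hat g(x),u\rangle\le\frac{\hat g(x+su)-\hat g(x)}{s}\le\Lambda\|u\|+\frac{2\mu}s .$$

### B. Accelerated Projection

*Lemma 1 ([14, Theorem 10.42]):* Let $F$ be $\sigma$-strongly convex with $L$-Lipschitz gradient, and let $x^*$ minimize $F$ over a closed convex set $\Omega$. Put $Q=L/\sigma$ and $\alpha=(\sqrt Q-1)/(\sqrt Q+1)$. From $y^0=x^0\in\Omega$, iterate
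$$x^{t+1}=P_\Omega\big(y^t-\nabla F(y^t)/L\big),\qquad y^{t+1}=x^{t+1}+\alpha(x^{t+1}-x^t).$$
Then
$$F(x^k)-F(x^*)\le(1-Q^{-1/2})^k\Big(F(x^0)-F(x^*)+\frac\sigma2\|x^0-x^*\|^2\Big).$$

By strong convexity, the last factor is at most $2(F(x^0)-F(x^*))$.

### C. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite undirected graph, and let $\mathcal N_i$ be the set of neighbors of $i$. The set of vertices within distance $r$ of a vertex or set $U$ is $B(U,r)$. For disjoint sets $T,T'$, the number of edges between them is $e(T,T')$.

*Definition 2:* The *funnel profile* of $\mathcal G$ is
$$\eta(k)=\max_{o\in\mathcal V}\ \max_{o\in C\subseteq\mathcal V}\ \min_{\emptyset\ne T\subseteq C\cap B(o,k)}\frac{e(T,C\setminus T)}{|T|}.\tag{1}$$

Thus $\eta(k)$ is large if some subnetwork $C$ through $o$ expands everywhere within distance $k$ of $o$. The vertices outside $C$ play no role, so a graph can have a large profile even if it expands poorly as a whole.

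*Definition 3:* Let $\kappa\ge1$. The graph is *$(J,\kappa)$-decomposable* if, for every integer $\rho\ge1$, $\mathcal V$ can be partitioned into sets $U_1,\dots,U_J$ with the following property. Each $U_t$ is a union of blocks of diameter at most $\kappa\rho$, and distinct blocks of $U_t$ are at distance greater than $\rho$. Distances are measured in $\mathcal G$.

A family of graphs has bounded Assouad–Nagata dimension if its members are decomposable with common constants $J,\kappa$. This holds for every proper minor-closed family [15], [16], such as trees or planar graphs, and for graphs with bounded doubling constant [17]. A $D$-dimensional grid is $(2^D,D)$-decomposable: take boxes of side $\rho$ and group them by the parities of their indices.

In a rooted tree whose nodes have at most two children, a *fork* is a node with two children. A *wire* is a downward path from the root or a fork to the next fork or leaf.

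## III. Nonsmooth Convex Optimization Problem and Its Reformulation

### A. Problem Formulation

We consider
$$\min_{x\in\Omega}\ \Gamma(x)=\sum_{i\in\mathcal V}f_i(x_i)+\sum_{\{i,j\}\in\mathcal E}h_{ij}(x_i-x_j),\qquad\Omega=\prod_{i\in\mathcal V}\Omega_i,\tag{2}$$
where $h_{ji}(\xi)=h_{ij}(-\xi)$. The penalized problem of [4] is the case $h_{ij}=\Upsilon\|\cdot\|_1$.

*Assumption 1:* $\mathcal G$ is connected, has $m\ge2$ vertices, and has maximum degree at most $d$, where $d\ge2$.

*Assumption 2:* Each $\Omega_i\subset\mathbb R^n$ is nonempty, compact, and convex, with diameter at most $R$. The functions $f_i$ and $h_{ij}$ are convex and $\Lambda$-Lipschitz on $\mathbb R^n$.

We do not require the penalty to enforce consensus. If $\Upsilon$ grows with $m$ for that purpose, then so does $\Lambda$.

In a *$k$-round protocol*, agent $i$ initially knows $f_i$, $\Omega_i$, its incident couplings, and $\mathcal G,\Lambda,R$. In each round it may send arbitrary messages to its neighbors. Local computation and shared randomness are unrestricted. After round $k$, it outputs $x_i\in\Omega_i$.

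### B. Reformulation

*Definition 4:* The *backward error* $\operatorname{err}(x)$ of $x\in\Omega$ is the least $\epsilon\ge0$ such that
$$\Gamma(x)\le\Gamma(y)+\epsilon\|x-y\|_0\qquad\text{for all }y\in\Omega.\tag{3}$$

Measuring a group's gain per member follows the weak $\epsilon$-core of cooperative game theory [18]. The next lemma explains the name.

*Lemma 2:* $\operatorname{err}(x)\le\epsilon$ if and only if there are functions $p_i:\Omega_i\to[0,\epsilon]$, not necessarily convex, such that $x$ minimizes $\Gamma(y)+\sum_ip_i(y_i)$ over $y\in\Omega$.

*Proof:* Given (3), let $p_i$ vanish at $x_i$ and equal $\epsilon$ elsewhere. Conversely, $\Gamma(x)-\Gamma(y)\le\sum_i(p_i(y_i)-p_i(x_i))\le\epsilon\|x-y\|_0$. ∎

Under Assumptions 1 and 2, every $x\in\Omega$ satisfies
$$\Gamma(x)-\min_\Omega\Gamma\le m\operatorname{err}(x),\qquad\operatorname{err}(x)\le(d+1)\Lambda R.\tag{4}$$
The *minimax error* $\mathcal M(k)$ of $\mathcal G$ is the infimum over $k$-round protocols of the supremum of $\mathbb E\operatorname{err}(x)$. The supremum runs over all instances, in all dimensions $n$, that satisfy Assumption 2.

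## IV. Main Results

### A. Smoothing Accelerated Projection Algorithm

Fix $\mu>0$ and $\mu$-smoothings $\hat f_i,\hat h_{ij}$, with $\hat h_{ji}(\xi)=\hat h_{ij}(-\xi)$. Put
$$\sigma=\frac{2\mu}{R^2},\qquad L=\frac{(2d+1)\Lambda^2}{\mu}+\sigma,$$
and define $Q$ and $\alpha$ as in Lemma 1. From any $y_i^0=x_i^0\in\Omega_i$, agent $i$ runs
$$\begin{cases}g_i^t=\nabla\hat f_i(y_i^t)+\sum_{j\in\mathcal N_i}\nabla\hat h_{ij}(y_i^t-y_j^t)+\sigma(y_i^t-x_i^0),\\[2pt] x_i^{t+1}=P_{\Omega_i}(y_i^t-g_i^t/L),\\[2pt] y_i^{t+1}=x_i^{t+1}+\alpha(x_i^{t+1}-x_i^t).\end{cases}\tag{5}$$
The iteration is standard. It is that of [4] with fixed parameters and an added quadratic term, as in double smoothing [19].

*Theorem 1:* Let Assumptions 1 and 2 hold, let $k\ge2$, and let $v\ge\max_i|B(i,k+1)|$. With $\mu=\sqrt{2d}\,\Lambda R\ln(k^3v)/k$, algorithm (5) satisfies
$$\operatorname{err}(x^k)\le 8d^{3/2}\Lambda R\,\frac{\ln(k^3v)}{k}.\tag{6}$$

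*Proof:* It suffices to show that $\operatorname{err}(x^k)\le5d\mu$. By (4), we may assume $\mu\le\Lambda R$. Put $\theta=\ln(k^3v)>2$. Then
$$Q=1+\frac{(2d+1)\Lambda^2R^2}{2\mu^2}\le\frac{2d\Lambda^2R^2}{\mu^2}=\frac{k^2}{\theta^2}.\tag{7}$$
Let $\hat\Gamma$ be $\Gamma$ with all terms smoothed and with $\frac\sigma2\sum_i\|x_i-x_i^0\|^2$ added. It is $\sigma$-strongly convex, its gradient is $L$-Lipschitz, and (5) is the iteration of Lemma 1 for $\hat\Gamma$. Define
$$\gamma_i=\max_{u\in\Omega_i}\langle\nabla_i\hat\Gamma(x^k),x_i^k-u\rangle .$$

Fix $i$. Let $\hat\Gamma'$ be the corresponding function on the subgraph induced by $B(i,k+1)$, and run (5) on that subgraph with the same parameters and initial states. By induction on $t$, the two runs agree at time $t$ on $B(i,k+1-t)$. Hence $\gamma_i$ is the same in both runs.

The initial gap of $\hat\Gamma'$ is at most $(d+1)\Lambda Rv$. By Lemma 1 and (7), its gap $\Delta$ at time $k$ satisfies
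$$\Delta\le2(d+1)\Lambda Rv\,e^{-\theta}=2(d+1)\Lambda R/k^3.$$
Moving only agent $i$ a fraction $s\in(0,1]$ of the way toward the maximizing $u$ shows that $\Delta\ge s\gamma_i-LR^2s^2/2$. Take $s=1/(2Q)$ and use $LR^2=2Q\mu$ to get
$$\gamma_i\le2Q\Delta+\frac\mu2\le\frac{4(d+1)}{\sqrt{2d}\,\theta^3}\,\mu+\frac\mu2\le d\mu .$$

Now let $y\in\Omega$ differ from $x^k$ exactly on a set $S$. Convexity gives $\hat\Gamma(x^k)-\hat\Gamma(y)\le\sum_{i\in S}\gamma_i\le d\mu|S|$. At most $(d+1)|S|$ terms of (2) involve $S$, and smoothing changes the increment of each by at most $2\mu$. Each added quadratic takes values in $[0,\mu]$ on $\Omega_i$. Therefore
$$\Gamma(x^k)-\Gamma(y)\le(3d+3)\mu|S|\le5d\mu|S|.\qquad∎$$

*Remark 1:* On networks with polynomial volume growth, (6) is $O(\log(k)/k)$ with a constant independent of $m$. On any network one may take $v=m$. Restarting with horizons $2,4,8,\dots$ removes the need to know $k$.

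### B. Lower Bound on Every Network

We first turn the isoperimetric inequality in (1) into a tree. This is a finite, quantitative relative of the theorem that a graph with positive Cheeger constant contains a tree with positive Cheeger constant [20]. Embedded binary trees are also the obstruction to supramenability of groups [21].

*Proposition 1:* Let Assumption 1 hold, suppose $\eta=\eta(k)>0$, and put $\ell=3d^2\lceil1/\eta\rceil$. There are an agent $o$, a finite rooted tree $\mathcal T$, and a map $\pi$ from its nodes to $\mathcal V$ with these properties.

(i) The root has one child, every node has at most two children, and every wire has at most $2\ell$ edges.

(ii) $\pi$ maps tree edges to edges of $\mathcal G$, at most four to each.

(iii) $\pi$ maps the root to $o$ and every leaf outside $B(o,k)$.

*Proof:* See Appendix A. ∎

The hard instance carries one bit from the leaves to the root. Each fork amplifies the signal enough to offset what the tolerance erases along a wire, in the spirit of von Neumann's restoring organs [22].

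*Theorem 2:* Let Assumption 1 hold. For every $k$-round protocol, there is an instance satisfying Assumption 2 on which
$$\mathbb E\operatorname{err}(x)\ge\frac{\Lambda R\,\eta(k)}{3456\,d^5}.\tag{8}$$
The instance has $n=8d^2$, linear costs $f_i$, polytopes $\Omega_i$, and couplings $h_{ij}=\Upsilon\|\cdot\|_1$.

*Proof:* Assume $\eta=\eta(k)>0$, and take $o,\mathcal T,\pi,\ell$ from Proposition 1. We construct two instances, indexed by $\beta\in\{-1,1\}$.

*Step 1: A problem on the tree.* Give each non-leaf node $a$ a variable $s_a\in[-1,1]$, and fix $s_b=\beta$ at each leaf $b$. Put $\lambda_b=3/2$ if $b$ is a fork and $\lambda_b=1$ otherwise. With $b^-$ denoting the parent of $b$, let
$$\Phi(s)=\sum_{b\ne\mathrm{root}}|s_{b^-}-\lambda_bs_b|.\tag{9}$$

*Step 2: Realization in the form (2).* Color the tree edges so that the images of two distinct edges of the same color have no equal or adjacent endpoints. The endpoints of one image and their neighbors comprise at most $2d$ agents, and each agent meets the images of at most $4d$ tree edges. Hence greedy coloring succeeds with $n=8d^2$ colors.

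Define $x(s)$ as follows. For a tree edge $(b^-,b)$ of color $c$, coordinate $c$ of agent $\pi(b^-)$ is $s_{b^-}$, and coordinate $c$ of agent $\pi(b)$ is $\lambda_bs_b$. Call these coordinates *active*, and set all other coordinates equal to $2$.

Let $\Omega_i$ be the set of values taken by $x_i(s)$. Each $s_a$ affects only agent $\pi(a)$ and can be read from that agent's state. Thus $\Omega_i$ is a polytope, and $s\mapsto x(s)$ is a bijection onto $\Omega$. Take
$$h_{ij}=\|\cdot\|_1,\qquad f_i(x_i)=(|\mathcal N_i|-1)\sum_{c\text{ active at }i}x_{i,c}.$$

Suppose coordinate $c$ is active at $i$. By the coloring, it is active at exactly one neighbor of $i$, and that edge contributes the corresponding term of (9). Each other neighbor contributes $2-x_{i,c}$, and $f_i$ cancels the variable part of these contributions. Hence $\Gamma(x(s))=\Phi(s)+\text{const}$.

An agent has at most $4d$ active coordinates, each ranging over a subset of $[-3/2,3/2]$. Assumption 2 therefore holds with $\Lambda_0=2d^{3/2}$ and $R_0=6\sqrt d$.

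*Step 3: Signal restoration.* Let $\beta=1$, and suppose $\operatorname{err}(x(s))\le1/(24\ell)$. We show by induction from the leaves that $\lambda_bs_b\ge1$ at every leaf and fork. This holds at the leaves.

Let $a$ be a fork whose two wires end at nodes satisfying the claim. Change $s_a$ and all interior variables of both wires to $1$. Fewer than $4\ell$ agents change their states.

Consider one of the wires, ending at $b$. Before the change, it costs at least $\lambda_bs_b-s_a$ by the triangle inequality. Afterward, it costs exactly $\lambda_bs_b-1$. So each wire saves at least $1-s_a$, while the cost of the edge above $a$ rises by at most $\frac32(1-s_a)$. By (3),
$$\frac12(1-s_a)\le\frac{4\ell}{24\ell}=\frac16.$$
Thus $s_a\ge2/3$, that is, $\lambda_as_a\ge1$.

The root has one wire and no parent, and the same change gives $1-s_{\mathrm{root}}\le1/6$. In particular, $s_{\mathrm{root}}>0$. If $\beta=-1$, the symmetric argument gives $s_{\mathrm{root}}<0$.

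*Step 4: Indistinguishability.* The two instances differ only at agents outside $B(o,k)$. Hence the output of $o$ after $k$ rounds, and with it $s_{\mathrm{root}}$, has the same distribution in both. For one value of $\beta$, we therefore have $\beta s_{\mathrm{root}}\le0$ with probability at least $1/2$. For that instance, $\mathbb E\operatorname{err}(x)\ge1/(48\ell)$.

Since $\eta\le d$, we have $\ell\le6d^3/\eta$. Finally, rescaling the variables and the objective to the given $R$ and $\Lambda$ multiplies the error by $\Lambda R/(\Lambda_0R_0)=\Lambda R/(12d^2)$. This proves (8). ∎

### C. A Protocol Attaining the Funnel Profile

The next protocol switches the couplings on in $J$ stages. At each stage, an agent pays a fixed price for changing its state, as in Ekeland's principle [23] for the Hamming metric. The key observation is that raising the price between stages forces the set of agents that move to expand in the sense of (1).

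*Theorem 3:* Let Assumptions 1 and 2 hold, and let $\mathcal G$ be $(J,\kappa)$-decomposable. For every integer $r\ge1$, there is a deterministic protocol with at most $16J\kappa r$ rounds whose output satisfies
$$\operatorname{err}(x)\le3J\Lambda R\,\eta(r).\tag{10}$$

*Proof:* If the diameter of $\mathcal G$ is at most $r$, one agent can collect all data, solve (2), and distribute the solution in $2r$ rounds. Otherwise, taking for $C$ a shortest path with $r+1$ edges shows that $\eta(r)>0$.

Put $\delta=3\Lambda R\,\eta(r)$, and take $U_1,\dots,U_J$ from Definition 3 with $\rho=2r+3$. Let $\Gamma_t$ consist of all the $f_i$ and of the couplings on edges that meet $U_1\cup\dots\cup U_t$. Thus $\Gamma_0=\sum_if_i$ and $\Gamma_J=\Gamma$. Let $x^0$ minimize $\Gamma_0$, which needs no communication. For $t=1,\dots,J$, choose
$$x^t\in\arg\min_{x\in\Omega}\ \Gamma_t(x)+t\delta\|x-x^{t-1}\|_0.\tag{11}$$
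A minimizer exists by compactness and lower semicontinuity. The triangle inequality for $\|\cdot\|_0$ gives
$$\Gamma_t(x^t)\le\Gamma_t(y)+t\delta\|y-x^t\|_0\qquad\text{for all }y\in\Omega.\tag{12}$$
This also holds for $t=0$, and for $t=J$ it is (10). It remains to show that (11) can be solved locally.

Write $u=x^{t-1}$, let $z$ be any minimizer in (11), and put $C=\{i:z_i\ne u_i\}$. We claim that
$$C\subseteq B(U_t,r+1).\tag{13}$$
Suppose instead that $o\in C$ lies outside this set, and let $\emptyset\ne T\subseteq C\cap B(o,k)$ with $k=r$. Then $T$ meets none of the edges added at stage $t$. Exchange the two configurations on $T$: let $u'$ equal $z$ on $T$ and $u$ elsewhere, and let $z'$ equal $u$ on $T$ and $z$ elsewhere. Optimality of $z$, and (12) at stage $t-1$, give
$$\Gamma_t(z')-\Gamma_t(z)\ge t\delta|T|,$$
$$\Gamma_t(u')-\Gamma_t(u)=\Gamma_{t-1}(u')-\Gamma_{t-1}(u)\ge-(t-1)\delta|T|.$$

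Add these inequalities. On the left, all terms cancel except the couplings between some $i\in T$ and some $j\in C\setminus T$. Each of those contributes
$$h_{ij}(z_i-u_j)-h_{ij}(u_i-u_j)+h_{ij}(u_i-z_j)-h_{ij}(z_i-z_j)\le2\Lambda R.$$
Hence $\delta|T|\le2\Lambda R\,e(T,C\setminus T)$ for every such $T$. By (1), this implies $\eta(r)\ge\frac32\eta(r)$, a contradiction. This proves (13).

By (13), any minimizer of (11) among the points that equal $u$ outside $B(U_t,r+1)$ is a global minimizer. For distinct blocks $K$ of $U_t$, the sets $B(K,r+1)$ are disjoint and nonadjacent. The restricted problem therefore separates over the blocks.

A fixed agent in each block $K$ collects the data and current states in $B(K,r+2)$, solves that block's problem, and sends out the new states. This takes at most $2(\kappa\rho+r+2)\le16\kappa r$ rounds per stage. ∎

*Corollary 1:* If $\mathcal G$ satisfies Assumption 1 and is $(J,\kappa)$-decomposable, then for $k\ge16J\kappa$,
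$$\frac{\eta(k)}{3456\,d^5}\le\frac{\mathcal M(k)}{\Lambda R}\le3J\,\eta\Big(\Big\lfloor\frac{k}{16J\kappa}\Big\rfloor\Big).\tag{14}$$

Consequently, on a family with bounded degree and bounded Assouad–Nagata dimension, convergence at a rate independent of the network size is possible if and only if $\eta(k)\to0$ uniformly over the family.

*Remark 2:* The proof of Theorem 3 does not use convexity, while Theorem 2 uses only linear programs. On decomposable networks, (14) therefore also describes nonconvex Lipschitz problems with compact local sets. Unlike (5), the protocol of Theorem 3 is not claimed to be computationally efficient.

The following estimates are used to evaluate the profile.

*Proposition 2:* Let Assumption 1 hold, and let $k\ge1$.

(i) If $k$ is smaller than the diameter of $\mathcal G$, then $\eta(k)\ge1/(k+1)$.

(ii) If at most $q\ge1$ edges leave each ball of radius $k$, then $\eta(k)\le\max\{2,4d\ln q\}/k$.

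(iii) Suppose $\mathcal G$ contains a subdivided complete binary tree with root $o$, wires of at most $\ell$ edges, and all leaves outside $B(o,k)$. Then $\eta(k)\ge1/(2\ell)$.

*Proof:* See Appendix B. ∎

## V. Examples

Throughout this section, $k\ge2$.

*Example 1 (Paths and strips):* For the $N\times w$ grid with $w\ge1$ and $N\ge2k+1$,
$$\mathcal M(k)\asymp\Lambda R\,\frac{\ln(1+\min\{w,k\})}{k},\tag{15}$$
with absolute constants.

For the upper bound, at most $8\min\{w,2r+1\}$ edges leave a ball of radius $r$. Apply Proposition 2(ii) and Corollary 1 with $(J,\kappa)=(4,2)$, and use (4) when $k<128$.

For the lower bound, Theorem 2 and Proposition 2(i) suffice if $\min\{w,k\}<4$. Otherwise, put
$$H=\big\lfloor\tfrac12\log_2\min\{w,k\}\big\rfloor,\qquad\ell=\lceil(k+1)/H\rceil .$$
Place a root in the middle of column $0$. For $h=1,\dots,H$, draw two wires from each fork in column $(h-1)\ell$. They first go $2^{H-h}$ steps up or down, respectively, and then $\ell$ steps to the right.

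The forks in that column are at least $2^{H-h+2}$ rows apart, so the wires form a tree. It occupies $2^{H+1}-1\le w$ rows and $H\ell+1\le2k+1$ columns. Its leaves are at distance at least $H\ell>k$ from the root. Its wires have at most $2\ell$ edges, because $2^{H-1}\le\sqrt k\le\ell$. Proposition 2(iii) gives
$$\eta(k)\ge\frac1{4\ell}\ge\frac H{8k},$$
and Theorem 2 completes the proof of (15).

The case $w=1$ is the path, with rate $1/k$. Proposition 2(i), (ii) and Corollary 1 give the same rate on a ring with more than $2k+1$ agents. On a ring with exactly $2k+1$ agents, every agent sees all data in $k$ rounds, so the ring entry of Table I requires at least $2k+2$ agents.

*Example 2 (Grids):* For the $D$-dimensional grid with $D\ge2$ and side at least $2k+1$,
$$\mathcal M(k)\asymp\Lambda R\,\frac{\ln k}{k},\tag{16}$$
with constants depending only on $D$. The lower bound uses the tree of Example 1 in a coordinate plane. The upper bound is Theorem 1 with $v=(2k+3)^D$. Thus, on grids, unlimited messages and computation improve on algorithm (5) by at most a constant factor.

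*Example 3 (Binary trees):* On a complete binary tree of depth greater than $k$, Proposition 2(iii) gives $\eta(k)\ge1/2$. With (4), this yields $\mathcal M(k)\asymp\Lambda R$. The total gap per agent is $O(\Lambda R/k)$ on the same network [3], yet a sufficiently small constant backward error requires $\Omega(\log m)$ rounds.

Subdividing the edges shows that the dependence on $v$ in Theorem 1 is sharp. Let $k\ge16$ and $k^2\le v\le2^k$. Take depth $H=\lfloor\frac14\log_2v\rfloor$ and wires of $\ell=\lceil(k+1)/H\rceil\le k$ edges. The tree has at most $2^{H+1}\ell\le v$ vertices, and $\eta(k)\ge H/(4k)$. Hence $\mathcal M(k)\asymp\Lambda R\ln(v)/k$.

*Example 4 (Convergence despite exponential growth):* Volume growth alone does not determine the rate. Consider a tree of depth $N$ in which a node at depth $t<N$ has one child if
$$t\bmod8^j\ge8^j-2^j\quad\text{for some }j\ge1,$$
and two children otherwise. At most $t\sum_j4^{-j}=t/3$ of the first $t$ levels fail to branch. There are thus at least $2^{2t/3}$ nodes at depth $t\le N$, and (6) gives no convergence that is uniform in $N$.

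Let $k\ge4\cdot8^j$ and $o\in C$. If the component of $o$ in $C$ lies in $B(o,k)$, the minimum in (1) is zero. Otherwise, $C\cap B(o,k)$ contains a simple path with $k$ edges, and hence a path monotone in depth with at least $2\cdot8^j$ edges. That path contains $2^j$ consecutive nodes with at most one child each, and at most two edges leave this set.

Hence $\eta(k)\le2^{1-j}$. By Corollary 1, $\mathcal M(k)=O(\Lambda R\,k^{-1/3})$ uniformly in $N$.

## VI. Conclusion

We have determined how quickly every group of agents can become nearly optimal in coupled nonsmooth problems on bounded-degree networks of bounded Assouad–Nagata dimension. Up to constant factors in accuracy and rounds, the answer is the funnel profile, and the lower bound holds on all bounded-degree networks. On large grids of dimension at least two, the optimal rate is $\Theta(\log(k)/k)$, and a smoothing accelerated projection algorithm attains it.

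Two questions remain open. We have not shown that the profile is attainable without the dimension assumption. Also, the lower bound vanishes once $k$ reaches the diameter, so the later regime requires a model with limited bandwidth.

## Appendix A: Proof of Proposition 1

*Proof:* Choose $o$ and $C$ attaining (1). Put $I=C\cap B(o,k)$, $Z=C\setminus I$, and $q=\lceil1/\eta\rceil$. Every nonempty $T\subseteq I$ satisfies
$$e(T,C\setminus T)\ge\max\{1,|T|/q\}.\tag{17}$$

*Step 1: Clusters.* By (17), each vertex of $I$ is connected to $Z$ within $C$. Take a spanning forest of $C$ whose roots are the vertices of $Z$. Repeatedly choose a deepest vertex of $I$ that has at least $q$ remaining descendants, counting itself, and remove these descendants as a *cluster*. Such a cluster is connected, and its size lies between $q$ and $1+(d-1)(q-1)\le dq$.

The rest of $I$ splits into subtrees of size less than $q$, each joined to $Z$ by a forest edge. Call these clusters too. Choose a vertex $a_K$ in each cluster $K$.

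*Step 2: Paths.* Place one unit of supply at each $a_K$ and one more unit at $o$. Let $\emptyset\ne T\subseteq I$. At most $|T|/q$ clusters of size at least $q$ lie inside $T$. Every other cluster that meets $T$ provides its own edge from $T$ to $C\setminus T$, either an internal edge or its forest edge to $Z$. By (17), the supply in $T$ is at most $3e(T,C\setminus T)$.

By the integral max-flow min-cut theorem, there are simple paths in $C$, one path $P_K$ from each $a_K$ and one path $P_o$ from $o$, that together use each edge at most three times. We end each path at its first visit to $Z$. Each vertex lies on at most $3d$ of the paths.

*Step 3: Matching.* On each path, omit the first and last vertices. Divide the others into consecutive *segments* of exactly $\ell=3d^2q$ vertices, leaving a final remainder of fewer than $\ell$.

A cluster accounts for at most $3d\cdot dq=\ell$ incidences between paths and vertices. Hence any $s$ segments together meet at least $s$ clusters. By Hall's theorem, each segment can be assigned a cluster that it meets, with no cluster assigned twice.

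*Step 4: The tree.* Start with a copy of $P_o$, rooted at $o$. For each segment already in the tree, let $K$ be its assigned cluster, and choose a node of the segment whose image lies in $K$. At that node, attach a branch consisting of a copy of a simple path within $K$ to $a_K$, followed by a copy of $P_K$. Repeat for the new segments. Let $\pi$ map each copy to the original vertex.

Each $P_K$ is assigned to at most one segment, and $P_o$ is assigned to none. Therefore each path is copied at most once, and the process ends with a finite tree.

The attachment nodes are interior nodes of distinct segments. So they have exactly two children, and the root has one. Every segment contains a fork, and each connecting path has fewer than $dq\le\ell$ edges. Thus every wire has at most $2\ell$ edges, which proves (i).

An edge of $\mathcal G$ is used at most three times by the paths of Step 2 and at most once by a connecting path. This proves (ii). All leaves are mapped into $Z$, which proves (iii). ∎

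## Appendix B: Proof of Proposition 2

*Proof:* (i) Let $C$ be a shortest path with $k+1$ edges, and let $o$ be one of its ends. Every admissible $T$ has at most $k+1$ vertices and at least one edge to $C\setminus T$.

(ii) Assume $\eta=\eta(k)>0$, choose $o$ and $C$ attaining (1), and put $V_s=|C\cap B(o,s)|$. Taking $T=C\cap B(o,s)$ gives
$$\eta V_s\le d(V_{s+1}-V_s)\quad(0\le s\le k),\qquad\eta V_k\le q.$$
Thus $V_s$ increases strictly, so $V_{\lfloor k/2\rfloor}\ge k/2$. It also grows by a factor of at least $1+\eta/d\ge e^{\eta/(2d)}$ at each step, since $\eta\le d$. Consequently,
$$\frac{\eta k}2\,e^{\eta k/(4d)}\le q.$$
If $\eta k>2$, this implies $\eta k\le4d\ln q$.

(iii) Let $C$ be the vertex set of the tree. An admissible $T$ contains no leaf. Consider a connected component of $T$ in the tree, and suppose it contains $p$ forks. Exactly $p+1$ tree edges leave it downward, and they all end in $C\setminus T$.

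Each vertex of the component lies on one of the $2p$ wires below these forks or on the wire containing its top vertex. The component therefore has at most $(2p+1)\ell\le2\ell(p+1)$ vertices. Summing over the components gives $e(T,C\setminus T)\ge|T|/(2\ell)$. ∎
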